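# THE COST OF NOT KNOWING THE EIGENVALUE IN PRECONDITIONED EIGENSOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest eigenpair of a Hermitian positive definite pencil $A-\lambda B$ is sought using products with $A$ and $B$ and a preconditioner. If the eigenvalue $\lambda_1$ were known, one run of preconditioned conjugate gradients would give the eigenvector. Jacobi–Davidson and related methods are designed to cost about as much as this ideal run. We determine how closely a deterministic method can approach the ideal, in exact arithmetic and in the worst case: the cost is squared. On the one hand, $k$ ideal iterations can always be matched with $(k+1)^2$ steps.

On the other hand, for every deterministic method and every large $N$, there is a problem whose ideal run terminates in $O(N)$ iterations, while the method needs order $N^2$ steps to halve the error in the Rayleigh quotient. In this problem the preconditioned matrix $A-\lambda_1B$ has at most $N$ distinct eigenvalues, $\lambda_2\ge10\lambda_1$, and the starting vector lies in the region where Rayleigh quotient iteration converges cubically. Order $N^2/\ln^2N$ steps remain necessary on problems whose condition numbers are bounded by a suitable fixed power of $N$. The proof rests on a theorem about Hermitian extensions with few distinct eigenvalues.

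**Key words.** eigenvalue, preconditioning, Jacobi–Davidson, conjugate gradients, lower bound

**AMS subject classifications.** 65F15, 65F08, 65Y20, 47A20

**1. Introduction.** We study the cost of computing the smallest eigenpair $(\lambda_1,u_1)$ of a Hermitian positive definite pencil $A-\lambda B$ with a preconditioner $K$.

Notay [12] bounded sharply the convergence of inexact Rayleigh quotient iteration (RQI) and applied the bound to the Jacobi–Davidson (JD) method [16] with preconditioned conjugate gradient (PCG) inner iterations. He concluded, as in [11], that an eigenpair costs little more than a linear system, the difference being mainly due to restarts. Knyazev [7] made the comparison precise by taking as a benchmark PCG applied to $A-\lambda_1B$ with $\lambda_1$ given, and Stathopoulos [17] used a similar benchmark. In their experiments, good eigensolvers come close to this *ideal iteration*. When $K=B$, the Lanczos method does match it, because Krylov subspaces are invariant under shifts. For other preconditioners this invariance is lost.

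The available theory supports the comparison asymptotically [13] or through bounds in terms of condition numbers and gaps [1, 5, 12, 14]. PCG, however, responds to the whole spectrum and may be much faster than such bounds predict. They therefore leave open whether some eigensolver stays within a constant factor of the ideal iteration on every problem. The lower bounds in [3, 10, 15] do not address this question, since they concern a single matrix.

We show that no deterministic eigensolver has this property, and we find the guarantee that is possible instead. Any $k$ ideal iterations can be matched with $(k+1)^2$ steps. This part is elementary. Our main result is that the exponent 2 cannot be lowered for deterministic methods that use only products with $A$, $B$, and $K^{-1}$. It holds even when the ideal iteration is fast for every right-hand side, the gap is large, the starting vector satisfies the assumption of [12], and only a constant reduction of the error is required. Restricting the condition numbers to a suitable fixed power of the ideal iteration count weakens the bound by at most a squared logarithm. All results assume exact arithmetic.

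Section 2 recalls the ideal iteration and gives the upper bound. The extension theorem is proved in section 3. Section 4 constructs the pencil to which it is applied, and section 5 contains the lower bound.

**Notation.** $A$, $B$, and $K$ are Hermitian positive definite $n\times n$ matrices, and the pencil has eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_n$. The starting vector is $u$, and $\theta=(u,Au)/(u,Bu)$, where $(x,y)=x^*y$. The operator, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$. Inequalities between Hermitian operators refer to their quadratic forms. The symbol $\oint$ denotes integration over the unit circle with respect to arc length. The letter $c$ stands for positive absolute constants that may change from line to line, whereas $c_0,c_1,c_2$ are fixed absolute constants.

**2. The ideal iteration.** A *method* is given $u$ and has access to the matrices only through *steps*. One step consists of one application of $K^{-1}$ to any vector and of the two products $Ax$ and $Bx$ for any one vector $x$. Storage and all other operations are free. The method is *deterministic* if these vectors, and the nonzero vector $\tilde u$ that it returns, are functions of $u$ and of the results received so far. We write $\tilde\theta$ for the Rayleigh quotient of $\tilde u$.

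The ideal iteration has two usual forms. The first is PCG for $(A-\lambda_1B)x=0$, started at $u$ [7]. The second is PCG for the JD correction equation with the exact shift,

$$P^*(A-\lambda_1B)P\,x=-(A-\theta B)u,\qquad (x,Bu)=0, \tag{2.1}$$

started at zero and preconditioned with $P^*KP$, where $P=I-u(Bu)^*/(u,Bu)$. If $(u_1,Bu)\ne0$, this system is positive definite, and its solution makes $u+x$ a multiple of $u_1$.

Let $w=K^{-1}Bu$, $T_t=K^{-1}(A-tB)$, and

$$\mathcal K_k(t)=\operatorname{span}\{T_t^ju:0\le j\le k\}+\operatorname{span}\{T_t^jw:0\le j<k\}.$$

After preconditioning, the projections in (2.1) only add multiples of $w$. Hence, in both forms, the approximate eigenvector after $k$ iterations belongs to $\mathcal K_k(\lambda_1)$.

If $T_{\lambda_1}$ has at most $N$ distinct eigenvalues, the first form terminates in fewer than $N$ iterations, with the $K$-orthogonal projection of $u$ onto $u_1$. By interlacing, the second terminates in fewer than $2N$ iterations.

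Knyazev [7] enclosed the ideal iterates in the span of all words in $K^{-1}A$ and $K^{-1}B$ applied to $u$, whose dimension can grow exponentially. A much smaller space suffices. The recurrence that generates it is known from two-parameter model reduction [19].

**THEOREM 2.1.** *For every $k\ge1$ there is a deterministic method with $(k+1)^2$ steps such that, for all $A,B,K$ and $u\neq0$,*

$$\tilde\theta\le\min_{0\ne x\in\mathcal K_k(\lambda_1)}\frac{(x,Ax)}{(x,Bx)} .$$

*If $T_{\lambda_1}$ has at most $k$ distinct eigenvalues and $(u_1,Bu)\neq0$, the method returns an exact eigenvector for $\lambda_1$.*

*Proof.* Put $x_{0,0}=u$ and

$$x_{j+1,i}=K^{-1}(Ax_{j,i}+Bx_{j,i-1}),\qquad 0\le i\le j+1,$$

where $x_{j,i}=0$ unless $0\le i\le j$. By induction, $T_t^ju=\sum_i(-t)^ix_{j,i}$ for all $t$. Generate these vectors for $j\le k$, and the corresponding ones from $w$ for $j<k$. This gives $(k+1)^2$ vectors whose span contains every $\mathcal K_k(t)$. Each vector, together with its products by $A$ and $B$, costs one step. The Rayleigh–Ritz procedure on their span proves the first claim.

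Under the additional assumptions, a polynomial of degree less than $k$ in $T_{\lambda_1}$ is the $K$-orthogonal projector onto $u_1$. It maps $w$ to a nonzero vector because $(u_1,Kw)=(u_1,Bu)$. Thus $u_1\in\mathcal K_k(\lambda_1)$. $\square$

**3. Hermitian extensions with few eigenvalues.** For the lower bound, we shall answer the requests of a method from a fixed pencil and choose $\lambda_1$ only afterwards. At that point $A-\lambda_1B$ is prescribed on a subspace. It must be completed, exactly, to a matrix with far fewer distinct eigenvalues than the dimension of that subspace. The next theorem gives a sufficient condition.

Its proof uses three known ideas: the characteristic function of a contraction [18], Bernstein inequalities weighted by the distance to a level set of an inner function (see [2] for the scalar case), and the passage from sampling inequalities to positive quadrature by duality [8].

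**THEOREM 3.1.** *Let $U$ be an isometry of a Hilbert space, and let $V$ be a finite-dimensional subspace invariant under $U^*$, with $C=U^*|_V$ nilpotent. Let $k_0\ge1$ be an integer and $k_i=2^ik_0$. Assume that*

$$C^{k_i}=E_i+F_i,\quad \|E_i\|\le\tfrac14\quad(i\ge0),\qquad \nu=k_0+\sum_{i\ge0}(i+1)\|F_i\|_F^2<\infty. \tag{3.1}$$

*Let $W$ be a finite-dimensional subspace containing $V$ and $(U+U^*)V$.*

*Then there are a Hilbert space $W'\supset W$, of dimension at most $\dim W+c\nu\dim V$, and a Hermitian operator $\Xi$ on $W'$ with at most $c\nu$ distinct eigenvalues, such that $\|\Xi\|\le2$ and $\Xi v=(U+U^*)v$ for all $v\in V$.*

*Proof.* The compressions to $V$ of $(U+U^*)^m$, for $m=0,1,2$, are

$$\mu_0=I,\qquad\mu_1=C+C^*,\qquad\mu_2=I+C^*C+C^2+C^{*2}.$$

It suffices to find $r\le c\nu$ numbers $\xi_j\in[-2,2]$ and operators $M_j\ge0$ on $V$ such that

$$\sum_{j=1}^r\xi_j^mM_j=\mu_m,\qquad m=0,1,2. \tag{3.2}$$

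Indeed, let $\iota v=(M_j^{1/2}v)_j\in V^r$ and $\Xi_0=\bigoplus_j\xi_jI$. By (3.2), the map $v+(U+U^*)v'\mapsto\iota v+\Xi_0\iota v'$ is well defined and isometric. It identifies $W_0=V+(U+U^*)V$ with a subspace of $V^r$. One then takes $W'=V^r\oplus(W\ominus W_0)$ and $\Xi=\Xi_0\oplus0$.

*An integral representation.* Let $D=(I-C^*C)^{1/2}$, $D_*=(I-CC^*)^{1/2}$, and

$$L(z)=D(I-zC)^{-1},\qquad G(z)=zL(z)-z^{-1}L(1/z),\qquad\Theta(z)=-C^*+zL(z)D_* .$$

Since $C$ is nilpotent, $L$ and $\Theta$ are polynomials, and by telescoping

$$\sum_{m\ge0}\|DC^mv\|^2=\|v\|^2 . \tag{3.3}$$

On the unit circle, $L(z)^*L(z)=I+\sum_{m\ge1}(z^mC^m+\bar z^mC^{*m})$. Also, $L(\bar z)^*L(z)$ is a polynomial in $z$ with constant term $D^2$. Expanding $G^*G$ therefore gives

$$\mu_m=\frac1{4\pi}\oint(z+\bar z)^m\,G(z)^*G(z),\qquad m=0,1,2. \tag{3.4}$$

From $DC^*=C^*D_*$ one obtains the standard identities

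$$\Theta(z)\Theta(z)^*=I-(1-|z|^2)L(z)L(z)^*,\qquad D\Theta(z)=(z-C^*)(I-zC)^{-1}D_* . \tag{3.5}$$

The first shows that $\Theta$ is unitary on the circle and that $(1-|z|^2)\|L(z)\|^2\le1$ in the disc. The second shows that

$$Q(z):=G(1/\bar z)^*\Theta(z)=(I-zC)^{-1}D_*-zL(\bar z)^*\Theta(z) \tag{3.6}$$

is a polynomial.

*The local mesh size.* Call a point $\zeta$ of the open unit disc *resonant* if $(1-|\zeta|^2)\|L(\zeta)\|^2>3/4$. At all other points of the closed disc, $\|\Theta(\zeta)^{-1}\|\le2$. Let $\mathcal R$ consist of the resonant points and their conjugates. Put $\tau_i=1/(32k_i)$ and

$$h(z)=\min\{\tau_0,\operatorname{dist}(z,\mathcal R)\},\qquad|z|=1 .$$

This function is 1-Lipschitz, and it is positive because $L$ is bounded on the disc. We claim that

$$\oint\frac1h\le c\nu . \tag{3.7}$$

Let $\mathcal R_i$ be the set of resonant points with $\tau_i/2<1-|\zeta|\le\tau_i$. For such a point, write

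$$L(\zeta)=\sum_{m<k_i}\zeta^mDC^m+\zeta^{k_i}L(\zeta)(E_i+F_i).$$

The sum has norm at most $\sqrt{k_i}$ by (3.3), and $k_i(1-|\zeta|^2)\le1/16$. Hence

$$\sqrt{1-|\zeta|^2}\,\|L(\zeta)F_i\|_F\ge\frac{\sqrt3}2-\frac14-\frac14>\frac13,$$

so that $\|L(\zeta)F_i\|_F^2\ge1/(18\tau_i)$.

Select a maximal $\tau_i$-separated subset of $\mathcal R_i$, with $n_i$ points. The open discs of radius $\tau_i/2$ about these points are disjoint and lie in the annulus $1-3\tau_i/2\le|z|<1$. The function $\|LF_i\|_F^2$ is subharmonic, and by (3.3) its area integral over this annulus is at most $3\pi\tau_i\|F_i\|_F^2$. The mean value inequality gives $n_i\le c\|F_i\|_F^2$.

If $h(z)<\tau_0$, there is $\zeta\in\mathcal R$ with $|z-\zeta|<\min\{\tau_0,2h(z)\}$. Then $\zeta$ or $\bar\zeta$ lies in some $\mathcal R_i$, and $\tau_i<2|z-\zeta|$. Thus some point $\zeta'$, selected at level $i$ or conjugate to such a point, satisfies

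$$|z-\zeta'|<\min\{3\tau_0,6h(z)\}.$$

Since $1-|\zeta'|>\tau_i/2$, the integral of $|z-\zeta'|^{-1}$ over the arc $|z-\zeta'|<3\tau_0$ is at most $c(i+1)$. Therefore $\oint1/h\le2\pi/\tau_0+c\sum_i(i+1)n_i$, which proves (3.7).

*A Bernstein inequality.* Let $Z(\xi)=Z_0+\xi Z_1+\xi^2Z_2$ have arbitrary Hermitian coefficients acting on $V$, and put

$$\Phi(z)=G(z)\,Z(z+1/z)\,G(1/\bar z)^*.$$

This is a Laurent polynomial with $\Phi(1/\bar z)=\Phi(z)^*$. We claim that

$$\oint h\,\|\Phi'\|_1\le c\oint\|\Phi\|_1 . \tag{3.8}$$

Because $G(1/z)=-G(z)$, (3.6) shows that

$$\Psi(z):=z^2\,\Theta(\bar z)^*\Phi(z)\Theta(z)=-Q(\bar z)^*\,z^2Z(z+1/z)\,Q(z)$$

is a polynomial. On the circle, $\|\Psi\|_1=\|\Phi\|_1$. Let $\psi(z)=\max_{0\le\rho\le1}\|\Psi(\rho z)\|_1$. The function $\|\Psi\|_1^{1/2}$ is subharmonic, hence bounded by the Poisson integral of its boundary values. By the Hardy–Littlewood theorem, the radial maximal operator for Poisson integrals is bounded on $L^2$ [6, Chap. I]. Thus

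$$\oint\psi\le c\oint\|\Phi\|_1. \tag{3.9}$$

Let $|z|=1$ and $|\zeta-z|\le h(z)/4$. Whichever of $\zeta$ and $1/\bar\zeta$ lies in the closed unit disc is within $h(z)/4$ of $z$. It is therefore outside $\mathcal R$ and has modulus at least $1/2$. Consequently $\|\Phi(\zeta)\|_1\le16\,\psi(\zeta/|\zeta|)$. Cauchy's estimate in area form now gives

$$h(z)\|\Phi'(z)\|_1\le\frac c{h(z)^2}\iint_{|\zeta-z|\le h(z)/4}\|\Phi(\zeta)\|_1\le\frac c{h(z)}\oint_{|z'-z|\le h(z)/2}\psi(z').$$

In the last integral, $\frac23h(z')\le h(z)\le2h(z')$. Integrating in $z$, exchanging the integrals, and using (3.9) yields (3.8).

*Positive quadrature.* Let $0<\delta\le1/2$. By (3.7), the circle can be cut into $r\le1+c\nu/\delta$ arcs $I_j$ on each of which the integral of $1/h$ is at most $\delta$. Since $h$ is 1-Lipschitz, $|I_j|\le2\delta\min_{I_j}h$. Pick $z_j\in I_j$, set $\xi_j=z_j+\bar z_j$, and let $\Phi_0$ equal $\Phi(z_j)$ on $I_j$. By (3.8), we may fix $\delta$ as an absolute constant so that, for every $Z$,

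$$\oint\|\Phi-\Phi_0\|_1\le2\delta\oint h\|\Phi'\|_1\le\frac12\oint\|\Phi\|_1 .$$

The triples $(\sum_j\xi_j^mM_j)_{m=0,1,2}$ with $M_j\ge0$ form a convex cone. It is closed because the first component bounds every $M_j$. If (3.2) had no solution, separation would give $Z$ with $Z(\xi_j)\ge0$ for all $j$ and $\sum_m\operatorname{tr}(Z_m\mu_m)<0$. But then $\Phi_0\ge0$, so $\operatorname{tr}\Phi_0=\|\Phi_0\|_1$, and (3.4) gives

$$4\pi\sum_m\operatorname{tr}(Z_m\mu_m)=\oint\operatorname{tr}\Phi\ge\oint\|\Phi\|_1-2\oint\|\Phi-\Phi_0\|_1\ge0 .$$

This contradiction proves (3.2). $\square$

**4. A pencil that hides the shift.** We need a pencil for which work done with one shift is of little use for most other shifts. We build it from a random walk whose drift changes sign with a small probability $p$. The shift will enter as a phase proportional to the displacement. Within order $1/p$ moves the displacement spreads over order $1/p$ values, which separates about $1/p$ shifts from one another.

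Fix $0<p\le1/2$. A *path* of length $k\ge0$ is a sequence of signs

$$\alpha=(s_0,\sigma_1,s_1,\dots,\sigma_k,s_k).$$

Its displacement and its weight are

$$\Delta_\alpha=\sum_{i=1}^k\sigma_i,\qquad p_\alpha=\prod_{i=1}^k\frac{2+s_{i-1}\sigma_i}4\cdot\begin{cases}p,&s_i\ne s_{i-1},\\1-p,&s_i=s_{i-1}.\end{cases}$$

For fixed $s_0$ and $k$, the weights form a probability distribution.

Let $\mathcal H$ be the Hilbert space with the paths as an orthonormal basis. Let $\Omega$ be the path $(+1)$, and let $\Pi_s$ project onto the paths that end in $s$. The operator $S_\alpha$ appends $(\sigma_1,s_1,\dots,\sigma_k,s_k)$ to each path ending in $s_0$ and annihilates the other paths. For paths of equal length,

$$S_\alpha^*S_\alpha=\Pi_{s_0},\qquad S_\alpha^*S_{\alpha'}=0\quad(\alpha\neq\alpha'). \tag{4.1}$$

Let $U_\pm$ be the sum of $\sqrt{p_\alpha}\,S_\alpha$ over the paths of length one with displacement $\pm1$. Then

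$$U_+^*U_-=0,\qquad U_\pm^*U_\pm\ge\tfrac14I,\qquad U_+^*U_++U_-^*U_-=I. \tag{4.2}$$

Hence $U(\varphi)=e^{\mathrm i\varphi}U_++e^{-\mathrm i\varphi}U_-$ is an isometry for every real $\varphi$. Put

$$X=U(0)+U(0)^*,\quad Y=U(\tfrac\pi2)+U(\tfrac\pi2)^*,\quad A_0=102I+X,\quad B_0=3I-Y .$$

One has $100I\le A_0\le104I$ and $I\le B_0\le5I$. Moreover, with $\varphi=\arctan t$,

$$A_0-tB_0=(102-3t)I+\sqrt{1+t^2}\,\big(U(\varphi)+U(\varphi)^*\big). \tag{4.3}$$

The first lemma shows that, after $m$ steps, Theorem 3.1 applies with $\nu=O(\sqrt m)$ for most shifts.

**LEMMA 4.1.** *Let $p=1/(2\sqrt m)$, and let $x_1,\dots,x_m\in\mathcal H$ satisfy*

$$x_i\in\operatorname{span}\{\Omega,\ x_l,\ A_0x_l,\ B_0x_l:\ l<i\}.$$

*Then $V=\operatorname{span}\{\Omega,\Pi_+x_i,\Pi_-x_i:i\le m\}$ is invariant under every $U(\varphi)^*$. The restriction is nilpotent and satisfies (3.1) with a value $\nu(\varphi)$ such that*

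$$\int_0^{2\pi}\nu(\varphi)\,d\varphi\le c\sqrt m .$$

*Proof.* Let $V_i$ be defined as $V$, using only $x_1,\dots,x_i$. It is invariant under $\Pi_\pm$. We show by induction that it is invariant under $S_\alpha^*$ for all $\alpha$ of length one. This is clear for $V_0=\operatorname{span}\{\Omega\}$.

If it holds for $V_i$, then $V_i+\sum_\alpha S_\alpha V_i$ contains $A_0V_i$ and $B_0V_i$ and is invariant under $\Pi_\pm$. It therefore contains $V_{i+1}$. By (4.1), every $S_\alpha^*$ maps it into $V_i$, which completes the induction.

Thus $C=U(\varphi)^*|_V$ is defined. It is nilpotent because the vectors of $V$ have finite support. Summing over the paths of length $k$, we have

$$C^k=\sum_\alpha\sqrt{p_\alpha}\,e^{-\mathrm i\varphi\Delta_\alpha}S_\alpha^*|_V,\qquad\sum_\alpha\|S_\alpha^*v\|^2\le\|v\|^2 .$$

Let $k\ge k_0=\lceil4/p\rceil+1$. Write $C^k=E+F$, where $E$ collects the paths with $s_0=\dots=s_{k-1}$. By the Cauchy–Schwarz inequality,

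$$\|E\|^2\le2(1-p)^{k-1}\le2e^{-4}<\tfrac1{16}.$$

For each displacement, consider the total weight of the remaining paths with that displacement, and let $\omega_k$ be the largest of these totals. Apply Parseval's identity in $\varphi$, then the Cauchy–Schwarz inequality for each displacement, and sum over an orthonormal basis of $V$. This gives

$$\frac1{2\pi}\int_0^{2\pi}\|F\|_F^2\,d\varphi\le\omega_k\dim V\le(2m+1)\,\omega_k . \tag{4.4}$$

To bound $\omega_k$, take $s_0=+1$, the other case being symmetric. Let $T$ be the number of plus signs among $s_0,\dots,s_{k-1}$, and let $0<j<k$. There are $\binom{j-1}{a}\binom{k-j-1}{b}$ sequences with $T=j$ having $a+1$ runs of plus signs and $b+1$ runs of minus signs, provided $a-b\in\{0,1\}$. Each has probability $p^{a+b+1}(1-p)^{k-2-a-b}$. Hence

$$\Pr(T=j)=p\,\Pr\big(N_1-N_2\in\{0,1\}\big),$$

where $N_1$ and $N_2$ are independent binomial variables with parameters $(j-1,p)$ and $(k-j-1,p)$. One of them has at least $k/4$ trials, so its point probabilities are at most $c/\sqrt{pk}$. It follows that $\Pr(T=j)\le c\sqrt{p/k}$.

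Given $T=j$, the number of plus signs among the $\sigma_i$ is distributed as $\chi_j$, a sum of $j$ Bernoulli variables of mean $3/4$ and $k-j$ of mean $1/4$, all independent. For $j<k$, let $\chi_j'$ omit one variable of mean $1/4$. For every integer $x$,

$$\Pr(\chi_j\le x)-\Pr(\chi_{j+1}\le x)=\tfrac12\Pr(\chi_j'=x).$$

Summing gives $\sum_{j<k}\Pr(\chi_j'=x)\le2$. The same bound holds for $\chi_j$, by conditioning on the omitted variable. Therefore $\omega_k\le c\sqrt{p/k}$.

Using (4.4) for $k=2^ik_0$, we obtain

$$\int_0^{2\pi}\nu(\varphi)\,d\varphi\le c\Big(\frac1p+mp\sum_{i\ge0}(i+1)2^{-i/2}\Big)\le c\sqrt m.\qquad\square$$

The second lemma shows that no polynomial of low degree with constant term 1 is small on several scaled copies of the pencil. Geometrically spaced spectral intervals were used for a similar purpose, with polynomials in one variable, in [9].

**LEMMA 4.2.** *There is an absolute constant $c_0\ge104$ with the following property. Let $\ell,J\ge1$ be integers, and let $\rho_j=c_0^{-(\ell+2)(j-1)}$ for $1\le j\le J$. If $f$ is a polynomial in two noncommuting variables, of degree less than $\ell^J$ and with constant term 1, then*

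$$\max_j\|f(\rho_jA_0,\rho_jB_0)\Omega\|\ge\tfrac13c_0^{-\ell}.$$

*Proof.* Let $|f|_\rho$ be the sum of the moduli of the coefficients of $f$, those of degree $i$ being weighted by $\rho^i$. We first show that, for a suitable $c_0$ and every $f$,

$$|f|_1\le c_0^k\,\|f(A_0,B_0)\Omega\|\qquad\text{if }\deg f<k. \tag{4.5}$$

For $\sigma=\pm1$, one has $U_\sigma+U_{-\sigma}^*=(X-\mathrm i\sigma Y)/2=e_\sigma(A_0,B_0)$, where $e_\pm$ are fixed polynomials of degree one.

Define a linear map $\Gamma$ from finitely supported vectors to polynomials, by induction on the length of the paths. On length zero, $\Gamma v$ is the constant $(\Omega,v)$. By (4.2), a vector supported on length $i+1$ decomposes uniquely as

$$v=U_+v_++U_-v_-+v',$$

where $v_\pm$ are supported on length $i$, $\|v_\pm\|\le2\|v\|$, and $v'$ is orthogonal to both ranges. Set

$$\Gamma v=\sum_{\sigma}\big(e_\sigma\cdot\Gamma v_\sigma-\Gamma U_{-\sigma}^*v_\sigma\big).$$

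Then $\Gamma e_\sigma(A_0,B_0)v=e_\sigma\cdot\Gamma v$ for all finitely supported $v$. Since $1,e_+,e_-$ span the polynomials of degree at most one, $\Gamma f(A_0,B_0)\Omega=f$. The recursion also shows that the norm of $\Gamma$ on length $i$, with values measured by $|\cdot|_1$, is at most $c^i$, independently of $p$. This proves (4.5).

Let $\delta$ be the maximum in the statement, and put $d_j=\ell^{J+1-j}$. We claim that

$$|f|_{\rho_j}\le3\delta c_0^{d_j}.$$

For $j=1$, this follows from (4.5). Assume it for some $j<J$. Put $k=d_{j+1}$ and $\rho=\rho_{j+1}$, and let $f_{\ge}$ collect the terms of $f$ of degree at least $k$. Then

$$|f_\ge|_{c_0\rho}\le c_0^{-(\ell+1)k}|f|_{\rho_j}\le3\delta c_0^{-k}.$$

Since $\|A_0\|,\|B_0\|\le c_0$, this also bounds $\|f_\ge(\rho A_0,\rho B_0)\Omega\|$. Applying (4.5) to $f-f_\ge$, with the variables scaled by $\rho$, gives

$$|f|_\rho\le c_0^k\big(\delta+3\delta c_0^{-k}\big)+3\delta c_0^{-k}\le3\delta c_0^k .$$

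The claim follows. For $j=J$ it yields $1\le|f|_{\rho_J}\le3\delta c_0^\ell$. $\square$

**5. A lower bound for all deterministic methods.** In the main theorem, the parameter $J$ trades the number of distinct eigenvalues against the condition numbers $\kappa(A)$ and $\kappa(B)$. Taking $K=I$ is a normalization, since any preconditioner can be brought to this form by a congruence of the three matrices.

**THEOREM 5.1.** *There is an absolute constant $c_1\ge1$ with the following property. Let $q,J\ge1$ and $n\ge c_1Jq^{3/2}$ be integers, and let $u\in\mathbb C^n$ be a unit vector. For every deterministic method that makes at most $q$ steps, there are Hermitian positive definite matrices $A$ and $B$ such that, with $K=I$,*

(a) *$1\le\lambda_1\le2$, $\lambda_2\ge\lambda_1+18$, $\theta=3$, and $(u,u_1)\neq0$;*

(b) *$A-\lambda_1B$ has at most $c_1J\sqrt q$ distinct eigenvalues;*

(c) *$\kappa(A)$ and $\kappa(B)$ are at most $\exp(c_1Jq^{1/J})$;*

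(d) *the method, started from $u$, returns a vector with $\tilde\theta\ge2.8$.*

*Proof.* Treat the returned vector as one more request for products, so that there are $m=q+1$ requests. Take $p=1/(2\sqrt m)$ and $\ell=\lceil m^{1/J}\rceil$, and let $\rho_j$ be as in Lemma 4.2.

*The reference pencil.* On $\mathcal L=\mathcal H^J\oplus\mathbb C^m$, define

$$\hat A=\Big(\bigoplus_j\rho_jA_0\Big)\oplus102I,\qquad\hat B=\Big(\bigoplus_j\rho_jB_0\Big)\oplus3I,\qquad b=\sqrt{\rho_J/J}\,(\Omega,\dots,\Omega,0).$$

We call $\mathbb C^m$ the spare block. On $\mathbb C\oplus\mathcal L$, let $g=(1,b)$ and

$$A_{\rm ref}=3\oplus\hat A,\qquad B_{\rm ref}=gg^*+(0\oplus\hat B).$$

For $x=(x_0,y)$, put $a=(y,\hat Ay)$. Then $|(b,y)|^2\le a/100$ and $(y,\hat By)\le a/20$. Hence

$$(x,B_{\rm ref}x)\le\tfrac{16}{15}|x_0|^2+\big(\tfrac{16}{100}+\tfrac1{20}\big)a\le\frac{(x,A_{\rm ref}x)}{2.8}. \tag{5.1}$$

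*Answering the requests.* We use a resisting oracle [10]. We maintain an isometry into $\mathbb C\oplus\mathcal L$, defined on the span of $u$ and of all requests and answers so far. Initially it maps $u$ to $(1,0)$.

If a request has a component orthogonal to this span, map its direction to an unused basis vector of the spare block. Then apply $A_{\rm ref}$ and $B_{\rm ref}$ to the image of the request. Extend the isometry, using new orthogonal directions of $\mathbb C^n$, until its range contains both results, and return their preimages. At most $3m+1$ dimensions are used.

Let $y_i\in\mathcal L$ be the second component of the image of the $i$th request, and let $V=\operatorname{span}\{y_1,\dots,y_m\}$. In each copy of $\mathcal H$, the components of the $y_i$ satisfy the assumption of Lemma 4.1. Let $V_j$ and $\nu_j(\varphi)$ be the resulting space and function for the $j$th copy.

By induction, the $\mathcal H^J$ part of $y_i$ is zero for $i=1$, and otherwise is a polynomial of degree at most $i-2$ in $\hat A,\hat B$ applied to $b$. Thus the $\mathcal H^J$ part of every vector in $b+\hat AV+\hat BV$ is given by a polynomial of degree less than $m$ with constant term 1. Lemma 4.2 yields

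$$d:=\operatorname{dist}\big(b,\hat AV+\hat BV\big)\ge\tfrac13c_0^{-\ell}\sqrt{\rho_J/J}. \tag{5.2}$$

*Choosing the shift.* By Lemma 4.1 and averaging, there is $\varphi\in[\arctan1,\arctan2]$ with $\sum_j\nu_j(\varphi)\le cJ\sqrt m$. Let $t=\tan\varphi\in[1,2]$.

Apply Theorem 3.1 to $U(\varphi)$, $V_j$, and $W_j=V_j+A_0V_j+B_0V_j$, obtaining $W_j'$ and $\Xi_j$. On $W_j'$, define

$$H_j=\rho_j\big((102-3t)I+\sqrt{1+t^2}\,\Xi_j\big).$$

Let $B_j$ equal the compression of $\rho_jB_0$ on $W_j$ and equal $3\rho_jI$ on $W_j'\ominus W_j$. Then $91\rho_jI\le H_j\le104\rho_jI$ and $\rho_jI\le B_j\le5\rho_jI$.

Let $\mathcal L'$ be the direct sum of the $W_j'$ and the spare block. Its dimension is at most $cJm^{3/2}$, so for $c_1$ large we may enlarge the spare block until $\dim\mathcal L'=n-1$. Let $H'$ and $B'$ be the direct sums of the $H_j$ and of the $B_j$, completed on the spare block by $(102-3t)I$ and $3I$. Then $H'$ has at most $cJ\sqrt m$ distinct eigenvalues, and

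$$91\rho_JI\le H'\le104I,\qquad\rho_JI\le B'\le5I,\qquad H'\ge18B'.$$

The space $\mathcal L'$ contains $b$, $V$, $\hat AV$, and $\hat BV$. By (4.3),

$$H'v=(\hat A-t\hat B)v,\qquad B'v=\hat Bv\qquad(v\in V). \tag{5.3}$$

*Making the shift an eigenvalue.* Let $z$ be the normalized component of $b$ orthogonal to $\hat AV+\hat BV$, so that $(z,b)=d$. For $0<\eta\le1$ and $M\in\{H',B'\}$, put

$$M_\eta=M-(1-\eta)\frac{Mz\,(Mz)^*}{(z,Mz)} .$$

Since $z\perp MV$, (5.3) remains true for $H'_\eta$ and $B'_\eta$. Moreover,

$$(y,M_\eta y)=\eta\,(y,My)+(1-\eta)\min_{\beta\in\mathbb C}\big(y-\beta z,M(y-\beta z)\big).$$

It follows that $\eta M\le M_\eta\le M$ and $H'_\eta\ge18B'_\eta$. The Sherman–Morrison formula gives

$$\big(b,(H'_\eta)^{-1}b\big)=\big(b,(H')^{-1}b\big)+\Big(\frac1\eta-1\Big)\frac{d^2}{(z,H'z)} .$$

The first term on the right is at most $1/91$, whereas $1/t-1/3\in[1/6,2/3]$. We can therefore choose $\eta$ such that

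$$\big(b,(H'_\eta)^{-1}b\big)=\frac1t-\frac13,\qquad\frac1\eta\le1+\frac{104}{d^2}. \tag{5.4}$$

On $\mathbb C\oplus\mathcal L'$, define

$$A=3\oplus(H'_\eta+tB'_\eta),\qquad B=gg^*+(0\oplus B'_\eta).$$

Identify this space with $\mathbb C^n$ by a unitary extension of the isometry built above. By (5.3), $A$ and $B$ reproduce every answer. The method, being deterministic, makes the same requests on this pencil and returns the same vector. Thus (5.1) proves (d).

*The remaining properties.* We have

$$A-tB=(3\oplus H'_\eta)-t\,gg^*.$$

By (5.4), this matrix annihilates $(3\oplus H'_\eta)^{-1}g$, whose first component is $1/3$. On the hyperplane $g^\perp$, its quadratic form is at least 18 times that of $B$. By the min-max principle, $\lambda_2\ge t+18$, and hence $\lambda_1=t$. The vector $u=(1,0)$ has Rayleigh quotient 3. This proves (a).

The matrix $A-tB$ is a Hermitian perturbation of $3\oplus H'$ of rank at most two. Let $r$ be the number of distinct eigenvalues of $3\oplus H'$. The smallest invariant subspace of $3\oplus H'$ containing the range of the perturbation has dimension at most $2r$. The two matrices agree on its orthogonal complement. So $A-tB$ has at most $3r$ distinct eigenvalues (cf. [4]), which proves (b).

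Finally, $\|b\|\le1$ gives $\|(x_0,y)\|^2\le2|x_0+(b,y)|^2+3\|y\|^2$. Hence the eigenvalues of both $A$ and $B$ lie in $[\eta\rho_J/3,\,114]$. By (5.2) and (5.4), $1/(\eta\rho_J)\le\exp(cJ\ell)$. Since $\ell\le4q^{1/J}$, this proves (c). $\square$

By (a), these problems satisfy

$$\lambda_2\ge10\lambda_1,\qquad\frac{\theta-\lambda_1}{\lambda_2-\theta}\le\frac18 . \tag{5.5}$$

By (d), the method retains at least four fifths of the initial error $\theta-\lambda_1$. Combining this with Theorem 2.1 determines the worst-case cost.

**COROLLARY 5.2.** *Consider the problems $(A,B,K,u)$ that satisfy (5.5) and for which $K^{-1}(A-\lambda_1B)$ has at most $N$ distinct eigenvalues. Let $q(N)$ be the least number of steps with which, in every dimension, a deterministic method achieves $\tilde\theta-\lambda_1\le\frac12(\theta-\lambda_1)$ on all of them. Then, for all large $N$,*

$$cN^2\le q(N)\le(N+1)^2 .$$

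*The upper bound is achieved with an exact eigenvector. For a suitable absolute constant $c_2$, the lower bound $cN^2/\ln^2N$ holds on the subclass where $\kappa(K^{-1}A)$ and $\kappa(K^{-1}B)$, the ratios of extreme eigenvalues, are at most $N^{c_2}$.*

*Proof.* Here, as in (a), $\theta<\lambda_2$, so $(u_1,Bu)\ne0$ and Theorem 2.1 gives the upper bound. For the lower bounds, apply Theorem 5.1 with $q=\lfloor(N/(c_1J))^2\rfloor$. Take first $J=1$ and then $J=\lceil2\ln N\rceil$. In the second case $q^{1/J}\le e$, so the bound in (c) is at most a fixed power of $N$. $\square$

Similarly, for any fixed $\delta>0$, the choice $J=\lceil4/\delta\rceil$ gives a lower bound of order $N^2$ with condition numbers at most $\exp(N^\delta)$, for large $N$.

**Comparison with the analysis of inexact RQI.** Let $\beta=(\theta-\lambda_1)/(\lambda_2-\theta)$, with $\theta<(\lambda_1+\lambda_2)/2$. Suppose that the JD correction equation with shift $\theta$ is solved with relative error $\gamma\le1$ in the energy norm. By [12, Theorem 3.2 and (4.3)], the new value of $\beta$ is at most $\big((\beta+\gamma)/(1+\beta\gamma)\big)^2$ times the old one.

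For the problems of Theorem 5.1, $\gamma\le3/4$ would make this factor at most $49/64$. However, (a) and (d) force a factor of at least $0.79$. Thus, after $q$ steps, the method has not even solved the first correction equation to relative accuracy $3/4$. With $\lambda_1$ in place of $\theta$, PCG solves that equation exactly in $O(J\sqrt q)$ iterations. The loss comes from the error in the shift, and no stopping criterion, restart strategy, or subspace acceleration removes it. This is consistent with the condition number estimates of [12], which do not see the early termination of the ideal iteration.

**Scope of the lower bound.** Theorem 5.1 is a worst-case statement in exact arithmetic, and it does not contradict the good behavior reported in [7, 11, 17]. The exponent $c_2$ is large, and we have not tried to reduce it. Methods that can also solve systems with $B$ or with shifted matrices are outside the model. Because the pencil is chosen after the requests are known, the proof does not cover randomized methods. Whether these can do better remains open, as does the need for the factor $\ln^2N$ under polynomial conditioning.

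## REFERENCES

[1] Z. ALLEN-ZHU AND Y. LI, *Doubly accelerated methods for faster CCA and generalized eigendecomposition*, in Proceedings of the 34th International Conference on Machine Learning, 2017, pp. 98–106.

[2] A. D. BARANOV, *Bernstein-type inequalities for shift-coinvariant subspaces and their applications to Carleson embeddings*, J. Funct. Anal., 223 (2005), pp. 116–146.

[3] M. DEREZIŃSKI, E. N. EPPERLY, AND R. A. MEYER, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[4] P. E. FARRELL, *The number of distinct eigenvalues of a matrix after perturbation*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 572–576.

[5] D. GARBER, E. HAZAN, C. JIN, S. M. KAKADE, C. MUSCO, P. NETRAPALLI, AND A. SIDFORD, *Faster eigenvector computation via shift-and-invert preconditioning*, arXiv:1605.08754, 2016.

[6] J. B. GARNETT, *Bounded Analytic Functions*, Academic Press, New York, 1981.

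[7] A. V. KNYAZEV, *Toward the optimal preconditioned eigensolver: Locally optimal block preconditioned conjugate gradient method*, SIAM J. Sci. Comput., 23 (2001), pp. 517–541.

[8] H. N. MHASKAR, F. J. NARCOWICH, AND J. D. WARD, *Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature*, Math. Comp., 70 (2001), pp. 1113–1130.

[9] C. MUSCO, C. MUSCO, AND A. SIDFORD, *Stability of the Lanczos method for matrix function approximation*, in Proceedings of the 29th ACM–SIAM Symposium on Discrete Algorithms, 2018, pp. 1605–1624.

[10] A. S. NEMIROVSKY AND D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[11] Y. NOTAY, *Combination of Jacobi–Davidson and conjugate gradients for the partial symmetric eigenproblem*, Numer. Linear Algebra Appl.,9 (2002), pp. 21–44.

[12] Y. NOTAY, *Convergence analysis of inexact Rayleigh quotient iteration*, SIAM J. Matrix Anal. Appl., 24 (2003), pp. 627–644.

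[13] E. E. OVTCHINNIKOV, *Jacobi correction equation, line search, and conjugate gradients in Hermitian eigenvalue computation I: Computing an extreme eigenvalue*, SIAM J. Numer. Anal., 46 (2008), pp. 2567–2592.

[14] N. SHAO, W. CHEN, AND Z. BAI, *EPIC: A provable accelerated eigensolver based on preconditioning and implicit convexity*, SIAM J. Matrix Anal. Appl., 46 (2025).

[15] M. SIMCHOWITZ, A. EL ALAOUI, AND B. RECHT, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, in Proceedings of the 50th ACM Symposium on Theory of Computing, 2018, pp. 1249–1259.

[16] G. L. G. SLEIJPEN AND H. A. VAN DER VORST, *A Jacobi–Davidson iteration method for linear eigenvalue problems*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 401–425.

[17] A. STATHOPOULOS, *Nearly optimal preconditioned methods for Hermitian eigenproblems under limited memory. Part I: Seeking one eigenvalue*, SIAM J. Sci. Comput., 29 (2007), pp. 481–514.

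[18] B. SZ.-NAGY AND C. FOIAS, *Harmonic Analysis of Operators on Hilbert Space*, North-Holland, Amsterdam, 1970.

[19] D. S. WEILE, E. MICHIELSSEN, E. GRIMME, AND K. GALLIVAN, *A method for generating rational interpolant reduced order models of two-parameter linear systems*, Appl. Math. Lett., 12 (1999), pp. 93–102.
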